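# Worst-case analysis of penalization pursuit clustering via Hermite zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalization pursuit clusters $N$ curves by penalizing their pairwise differences, with weights inversely proportional to the distances between the individual least squares fits. It has been used to group diseases with similar prevalence trends. These weights are unbounded, so a chain of close neighbors might join very different curves. In this study, we determine how different two curves in one cluster can be. For every data set, basis, and tuning parameter $\lambda$, the penalty moves no fitted curve by more than $\sqrt\lambda\,h_1<\sqrt{2\lambda N}$, where $h_1$ is the largest zero of the $N$th Hermite polynomial. The largest possible cluster diameter is exactly $2\sqrt\lambda\,h_1$. We identify all extremal data sets and show that nearly extremal displacements follow the semicircle law. The same constant is the critical radius for uniformly valid confidence balls. A cluster's own size controls its diameter if and only if there is one basis function. Finally, we find the worst case exactly for every convex decreasing weight function, and up to universal constants for every decreasing one.

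## 1 Introduction

Clustering by a convex fusion penalty has been studied extensively (Pelckmans et al., 2005; Hocking et al., 2011). Jadhav et al. (2018) develop a functional version, called penalization pursuit, and apply it to the prevalence trends of 405 diseases in Taiwan's National Health Insurance Research Database (NHIRD). As in the adaptive Lasso (Zou, 2006; Bondell & Reich, 2009), each pair of diseases is weighted by the reciprocal of its estimated distance. Membership in a common cluster is then read as evidence of a shared trend.

This reading presumes that curves in one cluster are close, which is not obvious. Two nearly identical curves are bound by an arbitrarily large weight, and such bonds can be linked. Single linkage, a relative of convex clustering (Tan & Witten, 2015), produces in this way clusters whose diameter is $N-1$ times its threshold.

The existing theory does not settle the matter. Recovery theorems for weighted convex clustering assume well-separated groups (Sun et al., 2021). Error bounds such as those of Tan & Witten (2015) and Rosen & Xu (2026) concern averages over all observations. Two results are closer to our question.

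- For equal weights and the identity design, Nguyen & Mamitsuka (2021) show that a cluster of size $n$ lies in a ball of radius $\lambda(n-1)$. With general weights, the same reasoning bounds the displacement of observation $i$ by $\lambda\sum_jw_{ij}$, which here can be arbitrarily large.
- Amann & Schneider (2018), extending Pötscher & Schneider (2010), confine the difference between the adaptive Lasso and least squares to a fixed compact set, and deduce a zero–one law for coverage. Their argument carries over to fusion and bounds the displacement by $\sqrt{\lambda N(N-1)/2}$. This still allows the linear growth of single linkage.

Our goal is to find the exact worst case. It turns out to grow like $\sqrt N$, and to depend on neither the basis nor the number of basis functions. To fix ideas, consider curves that differ along one direction. Two tight groups with $N$ members in total merge at distance $\sqrt{\lambda N}$. We show that no arrangement of $N$ curves, in any dimension, yields a cluster more than $2\sqrt2$ times as wide. The widest cluster is obtained by placing the curves at the zeros of a Hermite polynomial.

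This study goes beyond the literature in three respects. It gives, to our knowledge, the first sharp bound of this kind for distance-dependent weights, together with its equality and near-equality cases. It establishes the zero–one law for fusion estimators, with an explicit radius and with the numbers of curves and basis functions allowed to grow. It also measures chaining for all decreasing weight functions, including the widely used Gaussian weights. The findings are described in Section 3, and formal statements and proofs are in the appendices.

## 2 The penalization pursuit estimator

Let $Y_1,\dots,Y_N\in\mathbb R^T$, $N\ge2$, be the observed curves. Let $B$ be the $T\times K$ matrix of basis functions, of rank $K$, and put $G=B'B$. Denote the least squares estimates by $x_i=G^{-1}B'Y_i$. They are assumed distinct, as they are almost surely under independent Gaussian errors. Write $r_{ij}=\|x_i-x_j\|$. The estimator is
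$$
(\hat\beta_1,\dots,\hat\beta_N)=\arg\min\Big\{\frac12\sum_i\|Y_i-B\beta_i\|^2+\lambda\sum_{i<j}w_{ij}\|\beta_i-\beta_j\|\Big\},\tag{1}
$$
where $\lambda>0$ and, unless stated otherwise, $w_{ij}=1/r_{ij}$. Curves with equal $\hat\beta_i$ form a cluster. The *displacement* of curve $i$ is
$$d_i=B(x_i-\hat\beta_i).$$
The *diameter* of a cluster is the largest value of $\|B(x_i-x_j)\|$ among its members.

By the subgradient conditions, $\hat\beta$ solves (1) if and only if there are vectors $F_{ij}=-F_{ji}$, which we call forces, such that
$$
B'd_i=\sum_{j\ne i}F_{ij},\qquad \|F_{ij}\|\le\lambda w_{ij},\qquad F_{ij}'(\hat\beta_i-\hat\beta_j)=\lambda w_{ij}\|\hat\beta_i-\hat\beta_j\|.\tag{2}
$$
In particular, $\sum_id_i=0$. Multiplying the first equation by $x_i-\hat\beta_i$ and summing gives
$$
\sum_i\|d_i\|^2+\lambda\sum_{i<j}w_{ij}\|\hat\beta_i-\hat\beta_j\|=\sum_{i<j}F_{ij}'(x_i-x_j)\le\lambda\binom N2.\tag{3}
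$$
This is the analog of the Amann–Schneider bound.

Let $h_1>\dots>h_N$ be the zeros of the Hermite polynomial $H_N$, which solves $H''-2zH'+2NH=0$. We write $h_i^{(n)}$ when the degree is $n$. The differential equation gives the relations of Stieltjes,
$$
h_i=\sum_{j\ne i}\frac1{h_i-h_j},\qquad\text{and hence}\qquad\sum_ih_i^2=\binom N2.\tag{4}
$$
It is classical that $h_N=-h_1$, $h_1<\sqrt{2N}$, and $h_1/\sqrt{2N}\to1$ (Szegő, 1975, Chapter VI).

## 3 Methods and results

### 3.1 A comparison approach

The main result (Theorem 1) is that, for any set $S$ of $k$ curves,
$$
\Big\|\sum_{i\in S}d_i\Big\|\le\sqrt\lambda\,(h_1+\dots+h_k).\tag{5}
$$
Equivalently, the displacements in every direction are majorized by the scaled Hermite zeros. Taking $k=1$ shows that *no curve moves by more than $\sqrt\lambda\,h_1$, and no cluster has diameter above $2\sqrt\lambda\,h_1$.* Both bounds are attained for every $B$, $N$, and $\lambda$.

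The extremal configuration is stable (Theorem 2). If $N$ is large and one curve moves by nearly $\sqrt{2\lambda N}$, the displacements are close in mean square to the scaled Hermite zeros on a line. Their distribution is then close to the semicircle law, which is the limiting distribution of these zeros.

**Rationale.** Summing (2) over $S$ cancels the forces within $S$. If curve $j$ pulls curve $i$ further in a direction in which $i$ has already moved more than $j$, the two must have started at least that difference apart. The weight of the pair can therefore be bounded in terms of the displacements alone. In a suitably chosen direction, this yields a partial sum of the relations (4), with an inequality in place of equality. A maximum principle for partial sums finishes the argument.

Comparing partial sums with those of an explicit solution is in the spirit of Talenti (1976). Related orderings for repelling particles and polynomial zeros appear in Bertucci et al. (2021) and Borcea & Brändén (2010). The step specific to (1) is the reduction of a problem with $K$ coordinates and an arbitrary design to one such scalar comparison.

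### 3.2 Tuning and inference

**Range of the tuning parameter.** Let $\Delta=\max_{i,j}\|B(x_i-x_j)\|$. By (5), all curves can form one cluster only if $\lambda>\Delta^2/(8N)$. If $G$ is a multiple of the identity, the forces $F_{ij}=G(x_i-x_j)/N$ show that $\lambda\ge\Delta^2/N$ suffices. For such designs, $\Delta$ locates the end of a tuning grid within a factor of eight.

**Confidence balls.** Adding $\sqrt\lambda\,h_1$ to a simultaneous least squares radius gives valid balls around the fitted cluster curves, however $\lambda$ is selected. When the penalty dominates the noise, this allowance cannot be reduced. The worst-case simultaneous coverage of balls of radius $c\sqrt\lambda\,h_1$ tends to one for $c>1$ and to zero for $c<1$ (Theorem 3).

For example, Appendix I of Jadhav et al. (2018) considers fixed $N$, $G/T\to I$, and $K/T\to0$, and allows $\lambda\asymp\sqrt{TK}$ in the normalization (1). The coefficient error stated there for a fixed truth is of order $(K/T)^{1/2}$. With this tuning, the worst-case error is of exact order $(K/T)^{1/4}$.

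### 3.3 Small clusters

With equal weights, the diameter of a cluster is controlled by its own size $n$. One may ask whether $N$ can likewise be replaced by $n$ here. For $K=1$ it can, and the diameter is at most $2\sqrt\lambda\,h_1^{(n)}$. For every design with $K\ge2$ it cannot. A cluster of exactly two curves can have diameter of order $\sqrt{\lambda N}$ (Theorem 4), although two curves analyzed alone never merge beyond distance $\sqrt{2\lambda}$.

### 3.4 Alternative weights

Let $w_{ij}=w(r_{ij})$ for a positive nonincreasing function $w$. Put $\ell=\lambda/\mu$, where $\mu$ is the smallest eigenvalue of $G$, and measure distances between coefficient vectors. Theorem 5 shows that the worst-case displacement and diameter are within universal constant factors of
$$
\rho=\inf_{\delta>0}\Big\{N\delta+\frac\ell N\sum_{m=1}^{N-1}m\,w(m\delta)\Big\}.\tag{6}
$$
For convex $w$, it gives their exact values. Balancing the two terms in (6) yields Table 1. The last column solves $r=\ell Nw(r)$, which gives the largest distance at which two tight groups merge.

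*Table 1: Orders of magnitude. Constants depend only on $\gamma$.*

| $w(r)$ | Largest cluster diameter | Two tight groups |
|---|---|---|
| $r^{-\gamma}$, $0\le\gamma<2$ | $(\ell N)^{1/(1+\gamma)}$ | $(\ell N)^{1/(1+\gamma)}$ |
| $r^{-2}$ | $(\ell N\log N)^{1/3}$ | $(\ell N)^{1/3}$ |
| $r^{-\gamma}$, $\gamma>2$ | $(\ell N^{\gamma-1})^{1/(1+\gamma)}$ | $(\ell N)^{1/(1+\gamma)}$ |
| $e^{-r^2}$, with $2\le\ell N\le N^3$ | $(\ell N)^{1/3}$ | $\sqrt{\log(\ell N)}$ |

For inverse power weights, chaining thus widens clusters by only a bounded factor if and only if $\gamma<2$. Gaussian weights permit substantial chaining.

## 4 Implications for the NHIRD analysis

The analysis of Jadhav et al. (2018) has $N=405$ and $T=14$, so $h_1\approx27.9$. No fitted trend was moved by more than about $28\sqrt\lambda$, whereas (3) gives only $286\sqrt\lambda$. Within each of the 35 nontrivial clusters, any two least squares trends differ by at most $15\sqrt\lambda$ in root mean square over the 14 years. Extending the analysis to all 1,723 disease codes would raise $h_1$ only to about 58.2.

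A disease whose least squares trend is more than $56\sqrt\lambda$ from every other must form its own cluster. This is consistent with the report that the 27 unclustered diseases are mostly common ones with large variations. On the other hand, Theorem 4 shows that a cluster with two members need not be tight. The trends in small clusters should therefore be inspected as carefully as those in large ones. These statements follow from the dimensions of the study, and we have not reanalyzed its data.

## 5 Discussion

Inverse-distance weights are unbounded, but their total effect on any curve has a sharp bound that depends only on $\lambda$ and $N$. The bound requires no cluster structure and no error model. It remains valid when some weights are reduced or set to zero, as in nearest-neighbor implementations.

Two constants remain undetermined. For nonconvex weight functions such as the Gaussian, we identify the worst case only up to a constant factor. For clusters of two curves, we obtain the optimal order $\sqrt{\lambda N}$, but the construction gives no useful constant. It would also be of interest to treat the variance-weighted loss.

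## Appendix I: Statistical properties

For inverse-distance weights, multiplying the data by $t$ and $\lambda$ by $t^2$ multiplies the solution by $t$. We may therefore rescale $\lambda$ in the proofs. For a weight function $w$ and a nonincreasing vector $a$ with $a_k>a_{k+1}$, write
$$C_k(a)=\sum_{i\le k<j}w(a_i-a_j).$$

**Lemma 1 (Projection).** *Suppose $0\le w_{ij}\le w(r_{ij})$, where $w$ is positive and nonincreasing. Let $\omega\ne0$ and $a_i=\omega'(x_i-\hat\beta_i)$. If $a_i>a_j$, then*
$$\omega'F_{ij}\le\lambda\|\omega\|\,w\big((a_i-a_j)/\|\omega\|\big).$$

*Proof.* We may assume $\omega'F_{ij}>0$. By (2), $\hat\beta_i-\hat\beta_j$ is a nonnegative multiple of $F_{ij}$, so $\omega'(\hat\beta_i-\hat\beta_j)\ge0$. Hence $a_i-a_j\le\omega'(x_i-x_j)\le\|\omega\|r_{ij}$. Now use $\omega'F_{ij}\le\lambda\|\omega\|w(r_{ij})$. ∎

**Lemma 2 (Comparison).** *Let $w$ be convex and nonincreasing. Let $a_1\ge\dots\ge a_N$ and $b_1>\dots>b_N$, and put $D_l=\sum_{i\le l}(a_i-b_i)$, with $D_0=0$. Suppose $0<k<N$ and $D_k=\max_{0\le l\le N}D_l$. Then $a_k>a_{k+1}$ and $C_k(a)\le C_k(b)$. If $w$ is strictly convex, equality implies that $a_i-b_i$ is constant.*

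*Proof.* Put $e=a-b$. Maximality gives $e_k\ge0\ge e_{k+1}$, so $a_k>a_{k+1}$. For $i\le k<j$, let $c_{ij}=-w'(a_i-a_j)\ge0$, using the right derivative. By convexity, $c_{ij}$ is nondecreasing in $i$ and nonincreasing in $j$, and
$$
w(b_i-b_j)\ge w(a_i-a_j)+c_{ij}(e_i-e_j).\tag{7}
$$
Summation by parts gives
$$
\sum_{i\le k}c_{ij}e_i=c_{1j}D_k+\sum_{l=1}^{k-1}(c_{l+1,j}-c_{lj})(D_k-D_l)\ge0,
$$
$$
-\sum_{j>k}c_{ij}e_j=c_{iN}(D_k-D_N)+\sum_{l=k+1}^{N-1}(c_{il}-c_{i,l+1})(D_k-D_l)\ge0.
$$
Summing (7) now proves the inequality. Under strict convexity, equality in (7) forces $e_i=e_j$ for all $i\le k<j$. ∎

**Theorem 1 (Hermite majorization).** *Inequality (5) holds for every set $S$ of size $k$, whenever $0\le w_{ij}\le1/r_{ij}$. For $w_{ij}=1/r_{ij}$, equality holds for some nonempty proper $S$ if and only if, after relabeling,*
$$x_i=\bar x+\sqrt\lambda\,h_iv,$$
*where $v$ is an eigenvector of $G$ with $\|Bv\|=1$. Such data form one cluster, of diameter $2\sqrt\lambda\,h_1$, and attain (5) for every $k$.*

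*Proof.* Take $\lambda=1$ and $w(r)=1/r$. Put $L_k=h_1+\dots+h_k$. By (4), $L_k=C_k(h)>0$ for $0<k<N$. Both sides of (5) vanish for $k=0$ and $k=N$.

Let $M$ be the maximum of $\|\sum_{i\in S}d_i\|-L_{|S|}$ over nonempty proper sets, and suppose $M\ge0$. Take a maximizing set $S$, of size $k$, and define
$$
\eta=\frac{\sum_{i\in S}d_i}{\|\sum_{i\in S}d_i\|},\qquad\omega=B'\eta,\qquad a_i=\eta'd_i=\omega'(x_i-\hat\beta_i).
$$
Here $\omega\ne0$, because $\eta$ lies in the range of $B$.

Every set $S'$ satisfies $\sum_{i\in S'}a_i-L_{|S'|}\le M$, with equality at $S$. We can thus relabel so that $a$ is nonincreasing and $S=\{1,\dots,k\}$, and Lemma 2 applies with $b=h$. Since $B'\sum_{i\in S}d_i=(L_k+M)\omega$, equation (2) and the two lemmas give
$$
(L_k+M)\|\omega\|^2=\sum_{i\le k<j}\omega'F_{ij}\le\|\omega\|^2C_k(a)\le\|\omega\|^2C_k(h)=L_k\|\omega\|^2.
$$
Hence $M=0$, which proves (5).

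If equality occurs, this display gives $C_k(a)=C_k(h)$. So $a-h$ is constant, and $a=h$ because both vectors sum to zero. By (4), $\sum_i(\eta'd_i)^2=\binom N2$. Thus (3) forces $d_i=h_i\eta$, a zero penalty, and $F_{ij}$ parallel to $x_i-x_j$. Writing $\eta=Bv$, we obtain $x_i=\bar x+h_iv$. Moreover, $h_1Gv=\sum_jF_{1j}$ is parallel to $v$, so $v$ is an eigenvector.

Conversely, such a vector satisfies $\|Gv\|\|v\|=1$. Then $\hat\beta_i=\bar x$ and $F_{ij}=Gv/(h_i-h_j)$ satisfy (2), by (4). ∎

**Theorem 2 (Stability).** *Write $\max_i\|d_i\|^2=2\lambda N(1-\varepsilon)$. There are a unit vector $\eta$ and a labeling of the curves such that*
$$
\sum_i\|d_i-\sqrt\lambda\,h_i\eta\|^2+\lambda\sum_{i<j}w_{ij}\|\hat\beta_i-\hat\beta_j\|\le64\,\varepsilon\lambda N^2.
$$

*Proof.* Take $\lambda=1$ and let $R=\max_i\|d_i\|<\sqrt{2N}$. For $z>R$, define
$$m(z)=\max_\eta\sum_i\frac1{z-\eta'd_i},$$
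where $\eta$ runs over the unit vectors in the range of $B$. At a maximizer, put $a_i=\eta'd_i$, $\psi_i=1/(z-a_i)$, $m_2=\sum_i\psi_i^2$, and $\omega=B'\eta$. The Lagrange condition reads $\sum_i\psi_i^2d_i=c\eta$, where $c=\sum_ia_i\psi_i^2=zm_2-m$. By (2) and Lemma 1,
$$
c\|\omega\|^2=\sum_{a_i>a_j}(\psi_i^2-\psi_j^2)\,\omega'F_{ij}\le\|\omega\|^2\sum_{a_i>a_j}\psi_i\psi_j(\psi_i+\psi_j)\le\|\omega\|^2m\,m_2.
$$
Thus $(z-m)m_2\le m$. The function $m$ is convex, hence locally Lipschitz, and $m'=-m_2$ wherever it is differentiable. It follows that $m^2-2zm$ is nonincreasing.

Let $z_1=2\sqrt{2N}$. We have $m(z_1)\le\sqrt{N/2}<z_1$, while $m(z)\to\infty$ as $z\downarrow R$. So $m(z_0)=z_0$ for some $z_0\in(R,z_1)$, and monotonicity gives
$$(z_1-m(z_1))^2\le z_1^2-z_0^2\le6N+2N\varepsilon.$$
For $m_h(z)=\sum_i1/(z-h_i)$, the Hermite equation gives $(z-m_h)^2=z^2-2N-m_h'$. This exceeds $6N$ at $z_1$, and $m_h(z_1)<z_1$. Therefore
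$$m_h(z_1)-m(z_1)\le\sqrt{6N+2N\varepsilon}-\sqrt{6N}\le\varepsilon\sqrt{N/6}.$$

Fix a maximizer $\eta$ at $z_1$, and sort $a$ decreasingly. By Theorem 1, $h$ majorizes $a$. The function $1/(z_1-t)-t^2/(3\sqrt{2N})^3$ is convex for $|t|\le\sqrt{2N}$, so Karamata's inequality gives
$$\|h\|^2-\|a\|^2\le(3\sqrt{2N})^3\,\varepsilon\sqrt{N/6}\le32\,\varepsilon N^2.$$
Majorization and summation by parts also give $a'h\ge\|a\|^2$. By (3) and (4), the left side of the claimed inequality is at most $2\|h\|^2-2a'h\le64\varepsilon N^2$. ∎

**Theorem 3 (Coverage).** *Let $Y_i\sim N(B\beta_i,\sigma_i^2I)$ be independent, with $0<\sigma_i\le\sigma$. Put $E=\max_i\|B(\hat\beta_i-\beta_i)\|$.*

*(a) With probability at least $1-\alpha$, simultaneously for all $\lambda$,*
$$E\le\sqrt\lambda\,h_1+\nu,\qquad\nu=\sigma\big(\sqrt K+\sqrt{2\log(N/\alpha)}\big).$$

*(b) Consider a sequence of problems in which the condition number $\kappa$ of $G$ is bounded, $\lambda$ is nonrandom, and $\lambda N/\{\sigma^2(K+\log N)\}\to\infty$. Then $\inf_\beta P(E\le c\sqrt\lambda\,h_1)$ tends to 1 if $c>1$ and to 0 if $0<c<1$.*

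*Proof.* Put $\xi_i=x_i-\beta_i$, so that $\|B\xi_i\|^2\sim\sigma_i^2\chi_K^2$. By Gaussian concentration and a union bound, $\max_i\|B\xi_i\|\le\nu$ with probability at least $1-\alpha$. On this event, (a) follows from Theorem 1.

For (b), rescale to $\lambda=1$ and let $\alpha\to0$ so slowly that $\nu=o(\sqrt N)$. Since $h_1^2\ge(N-1)/2$ by (4), the case $c>1$ follows from (a).

Let $c<\theta<1$. Passing to subsequences, we may assume that $N$ is constant or tends to infinity. In the first case put $n=N$. In the second, fix $n$ with $\theta h_1^{(n)}>c\sqrt{2n}$. Let $q=\lfloor N/n\rfloor$. Let $b_1,\dots,b_{qn}$ list each number $\sqrt q\,h_l^{(n)}$ exactly $q$ times, and set the remaining $b_i$ to zero.

Put $f_{ij}=1/(b_i-b_j)$ if $i,j\le qn$ and $b_i\ne b_j$, and $f_{ij}=0$ otherwise. Then $\sum_jf_{ij}=b_i$ by (4). Also $b_i=O(\sqrt N)$ and $f_{ij}=O(1/\sqrt N)$, uniformly.

Take $\beta_i=\theta b_iv$, where $v$ is an eigenvector for the smallest eigenvalue of $G$ and $\|Bv\|=1$. The forces
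$$F_{ij}=\theta f_{ij}Gv+G(\xi_i-\xi_j)/N$$
satisfy $\sum_jF_{ij}=G(x_i-\bar x)$. On the event above,
$$
r_{ij}\|F_{ij}\|\le\big(\theta|b_i-b_j|+2\nu\big)\big(\theta|f_{ij}|+2\sqrt\kappa\,\nu/N\big)\le\theta^2+o(1).
$$
By (2), eventually every $\hat\beta_i$ equals $\bar x=\bar\xi$. Then $E\ge\theta\sqrt q\,h_1^{(n)}-\nu$, which eventually exceeds $ch_1$. ∎

## Appendix II: Results for small clusters

**Theorem 4.** *(a) If $K=1$, every cluster of size $n$ has diameter at most $2\sqrt\lambda\,h_1^{(n)}$.*

*(b) For every $B$ with $K\ge2$, there is $c>0$ with the following property. For all large $N$ and every $\lambda$, some data set has a cluster of exactly two curves with diameter at least $c\sqrt{\lambda N}$.*

*Proof of (a).* Rescale so that $G=1$ and $\lambda=1$, and let $x_1>\dots>x_N$. The solution preserves this order. This is due to Chiquet et al. (2017), and we include a short argument.

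If the order fails, choose $t$, different from all $\hat\beta_i$, such that the signs $s_i=\operatorname{sgn}(\hat\beta_i-t)$ contain a minus before a plus. For a maximal run $I$ of equal signs $s_I$, (2) gives
$$
s_I(\bar x_I-t)>-\sum_{j\notin I}s_Is_j\,\bar w_{Ij},\qquad\bar w_{Ij}=|I|^{-1}\sum_{i\in I}w_{ij}.
$$
Sum over the runs from the first minus run to the last plus run. The left sides have a negative sum, because the means $\bar x_I$ decrease. On the right, fix $j$. On either side of $j$, the terms alternate in sign, decrease in size with distance from $j$, and start with a positive term. The right sides therefore have a nonnegative sum, a contradiction.

A cluster $\mathcal C$ is thus a block of consecutive indices, and the force on $i\in\mathcal C$ from outside is $e_i=\sum_{l\notin\mathcal C}1/(x_i-x_l)$. This is nonincreasing in $x_i$ across the block. Renumber the block $1,\dots,n$ and put $a_i=x_i-\bar x_{\mathcal C}$. By (2), $a_i=\sum_{j\in\mathcal C\setminus\{i\}}F_{ij}+e_i-\bar e$. Hence $\sum_{i\le k}a_i\le C_k(a)$ for $0<k<n$.

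If $\sum_{i\le k}(a_i-h_i^{(n)})$ had a positive maximum at $k$, Lemma 2 would give $\sum_{i\le k}a_i\le C_k(h^{(n)})=\sum_{i\le k}h_i^{(n)}$, a contradiction. So $h^{(n)}$ majorizes $a$, and $a_1-a_n\le2h_1^{(n)}$. ∎

*Proof of (b).* Work in a plane spanned by two eigenvectors of $G$. Define a *frame* to be a finite collection of masses $m_a>0$ at distinct points $p_a$, symmetric about the origin, for which there are vectors $z_{ab}=-z_{ba}$ with
$$
\|z_{ab}\|<1,\qquad Gp_a=\sum_{b\ne a}\frac{m_bz_{ab}}{\|p_a-p_b\|}.\tag{8}
$$
Sufficiently small errors $e_a$ in these equations, with $\sum_am_ae_a=0$, can be corrected by adding $\|p_a-p_b\|(e_a-e_b)/\sum_cm_c$ to $z_{ab}$. Associate with a frame the functions
$$\phi(x)=\sum_a\frac{m_a}{\|x-p_a\|},\qquad f(x)=\|Gx\|-\phi(x).$$

*Step 1: some frame has a point $p$ with $f(p)=0$ and $p'\nabla f(p)<0$.* Start with a unit mass at the origin. Its function $f$ has a zero with nonzero gradient.

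Suppose that a frame containing the origin has $f(p)=0$ and $g=\nabla f(p)\ne0$. For small $\varepsilon>0$, the point $p_\varepsilon=p-\varepsilon^{3/2}g$ satisfies $f(p_\varepsilon)<0$. Add masses $\varepsilon^2$ at $\pm p_\varepsilon$. Assign the vector $\pm Gp_\varepsilon/\phi(p_\varepsilon)$, whose norm is less than one, to the pair formed by $\pm p_\varepsilon$ and any old point. Assign zero to the pair of new points.

The new points satisfy (8) exactly. The old points acquire errors of order $\varepsilon^2$, whose mass-weighted sum vanishes by symmetry. Correcting these among the old points gives a new frame. Its function $f_\varepsilon$ satisfies
$$\varepsilon^{-1}f_\varepsilon(p_\varepsilon+\varepsilon\xi)\to g'\xi-1/\|\xi\|$$
in $C^1$ on compact sets not containing $\xi=0$.

The limit has a zero at angle $45^\circ$ counterclockwise from $g$, where $\|\xi\|^{-2}=\|g\|/\sqrt2$. In coordinates with first axis along $g$, its gradient there is $\|g\|(3/2,1/2)$, at angle $\arctan(1/3)$ from $g$. So $f_\varepsilon$ has a zero within $O(\varepsilon)$ of $p$, at which the gradient is nonzero and has turned counterclockwise by between $18^\circ$ and $19^\circ$.

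Repeat this step, keeping all the zeros as close to the first as we wish. Within twenty steps the gradient makes a full turn, so at some step $p'\nabla f(p)<0$.

*Step 2: two sign changes.* For this frame, let $\omega=Gp/\|Gp\|$. The function
$$f(\tau G^{-1}\omega)=\tau-\phi(\tau G^{-1}\omega),\qquad\tau>0,$$
changes from positive to negative at $\tau=\|Gp\|$. It tends to $-\infty$ at any frame point on the ray, and to $+\infty$ as $\tau\to\infty$. Hence there are disjoint compact intervals $J_1,J_2\subset(0,\infty)$, free of singularities, on each of which it has strictly opposite signs at the endpoints. Fix $s>0$ so small that the same holds for $\tau-\phi(y(\tau))$, where $y(\tau)=s\omega+\tau G^{-1}\omega$.

*Step 3: the data.* Put $\lambda=\sum_am_a/(N-4)$. Choose $N-4$ distinct points $x_i$, symmetric about the origin, with $n_a$ of them within $1/N$ of $p_a$ and $\lambda n_a\to m_a$. The origin is included if $N$ is odd.

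The function $\phi_N(x)=\lambda\sum_i1/\|x-x_i\|$ converges to $\phi$ uniformly on $y(J_1\cup J_2)$, and $\omega'y(\tau)\ge s$ there. For large $N$, the Poincaré–Miranda theorem therefore gives $\tau_l\in J_l$ such that the points $y_l=y(\tau_l)$ satisfy
$$
\tau_l=\phi_N(y_l)+\frac\lambda{\|y_l+y_1\|}+\frac\lambda{\|y_l+y_2\|},\qquad l=1,2.\tag{9}
$$
Complete the data with $\pm y_1$ and $\pm y_2$. We claim that the solution is $0$ at the first $N-4$ points and $\pm s\omega$ at $\pm y_l$.

The forces between these three groups are prescribed by (2). Set the force within each of the two pairs to zero. Since $G(y_l-s\omega)=\tau_l\omega$, equation (9) and symmetry give (2) at the four added points.

For $x_i$ near $p_a$ and $x_j$ near $p_b$, take $F_{ij}=\lambda z_{ab}/\|p_a-p_b\|$ if $a\ne b$, and zero otherwise. By (8), the remaining errors $e_i$ in the first equation of (2) are uniformly $o(1)$. They sum to zero by symmetry. Adding $(e_i-e_j)/(N-4)=o(\lambda)$ to $F_{ij}$ removes them. The bounds $\|F_{ij}\|\le\lambda/r_{ij}$ hold for large $N$, because $\|z_{ab}\|<1$.

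Thus $\{y_1,y_2\}$ is a cluster. Its diameter is bounded below, since $J_1$ and $J_2$ are disjoint, while $\lambda N\to\sum_am_a$. Rescaling gives the claim for every $\lambda$. ∎

## Appendix III: Results for the alternative weights

Let $w_{ij}=w(r_{ij})$, with $w$ positive and nonincreasing, and recall $\ell=\lambda/\mu$. Let $R(w)$ be the supremum of $\max_i\|x_i-\hat\beta_i\|$ over all data sets. Let $\Delta(w)$ be the supremum of $r_{ij}$ over all data sets and all pairs in one cluster. Clearly $\Delta(w)\le2R(w)$.

**Theorem 5.** *(a) If $w$ is convex, the system*
$$
b_i=\ell\sum_{j\ne i}\operatorname{sgn}(j-i)\,w(|b_i-b_j|),\qquad b_1>\dots>b_N,\tag{10}
$$
*has a unique solution, and $R(w)=\Delta(w)/2=b_1$.*

*(b) For every $w$, with $\rho$ defined by (6),*
$$\rho/12\le\Delta(w)/2\le R(w)\le18\rho.$$

*Proof.* Put $g_i=x_i-\hat\beta_i$. We first prove a bound for convex $w$ and any weights $0\le w_{ij}\le w(r_{ij})$. Suppose that $b$ is strictly decreasing, $\sum_ib_i\ge0$, and $\sum_{i\le k}b_i\ge\ell C_k(b)$ for $0<k<N$. Then
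$$
\Big\|\sum_{i\in S}g_i\Big\|\le\sum_{i\le|S|}b_i\quad\text{for all }S.\tag{11}
$$
Otherwise, take a set $S$ with the largest positive excess. It is nonempty and proper, since $\sum_ig_i=0$. Let $\omega$ be the unit vector along $\sum_{i\in S}g_i$, and put $a_i=\omega'g_i$. Relabel as in Theorem 1, so that $S=\{1,\dots,k\}$. Lemmas 1 and 2 give
$$
\mu\sum_{i\le k}a_i\le\omega'G\sum_{i\le k}g_i\le\lambda C_k(a)\le\lambda C_k(b)\le\mu\sum_{i\le k}b_i,
$$
a contradiction.

(a) Let $W(r)=\int_1^rw$. On the cone $b_1\ge\dots\ge b_N$, the function
$$\tfrac12\|b\|^2-\ell\sum_{i<j}W(b_i-b_j)$$
is lower semicontinuous, coercive, and strictly convex where finite. Its minimizer has no ties. This is immediate if $W(0)=-\infty$. Otherwise, move the first member of a maximal tied block up by $\varepsilon$ and the last down by $\varepsilon$. The terms within the block fall by at least $2\ell w(1)\varepsilon$, and the rest changes by $o(\varepsilon)$.

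The stationarity equations are (10), which proves existence and uniqueness. Uniqueness gives $b_N=-b_1$. Summing (10) gives $\sum_{i\le k}b_i=\ell C_k(b)$ and $\sum_ib_i=0$, so $R(w)\le b_1$ by (11).

Let $v$ be a unit eigenvector of $G$ for $\mu$. The data $x_i=b_iv$ form one cluster, with forces $F_{ij}=\lambda\operatorname{sgn}(j-i)w(|b_i-b_j|)v$. Hence $\Delta(w)\ge2b_1$.

(b) Define $\tilde w(r)=\sup_{s>0}w(s)(2-r/s)_+$. This function is convex and nonincreasing, and
$$w(r)\le\tilde w(r)\le2w(r/2).$$

*Lower bound.* Let $b$ solve (10) for $\tilde w$. Halving the data and forces constructed in (a) shows that $x_i=b_iv/2$ form one cluster under $w$. So $\Delta(w)\ge b_1$.

Put $\delta=4b_1/N$. For $m\le N/2$, the $N-m$ gaps $b_i-b_{i+m}$ sum to at most $2mb_1$, so their mean is at most $m\delta$. Also $\sum_{i\le k}b_i\le b_1\min(k,N-k)$. By (10) and Jensen's inequality,
$$
\frac{N^2b_1}4\ge\sum_{k<N}\sum_{i\le k}b_i=\ell\sum_{i<j}(j-i)\,\tilde w(b_i-b_j)\ge\frac{\ell N}2\sum_{m\le N/2}m\,w(m\delta)\ge\frac{\ell N}8\sum_{m<N}m\,w(m\delta).
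$$
The last step uses the monotonicity of $w$ and $\sum_{m<N}m\le4\sum_{m\le N/2}m$. Hence $\rho\le4b_1+2b_1\le6\Delta(w)$.

*Upper bound.* For any $\delta>0$, take
$$
b_i=A+2\delta\sqrt N(\sqrt N-\sqrt i),\qquad A=\frac{9\ell}N\sum_{m<N}m\,\tilde w(m\delta).
$$
All gaps $b_i-b_j$ with $i<j$ exceed $\delta$. Fix $k$ and an integer $M\ge1$, and put $q=(M+1)/(2\sqrt N)$. A pair $i\le k<j$ with gap below $(M+1)\delta$ has $\sqrt j-\sqrt i<q$, and thus $j-i<J:=q(2\sqrt k+q)$.

At most $\min(m,k)$ pairs $i\le k<j$ have $j-i=m$. Considering the cases $q\le\sqrt k$ and $q>\sqrt k$, the number of pairs with gap below $(M+1)\delta$ is at most
$$\min(J^2,kJ)\le9kq^2\le\frac{9k}N\sum_{m\le M}m.$$
The total number of pairs is $k(N-k)\le(9k/N)\sum_{m<N}m$. Since $\tilde w$ is nonincreasing, summation by parts gives
$$
\ell\sum_{i\le k<j}\tilde w(b_i-b_j)\le\frac{9k\ell}N\sum_{m<N}m\,\tilde w(m\delta)=kA\le\sum_{i\le k}b_i.
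$$
Applying (11) with $\tilde w$ yields $R(w)\le b_1\le2N\delta+A$. Replacing $\delta$ by $2\delta$, using $\tilde w(2r)\le2w(r)$, and taking the infimum over $\delta$ gives $R(w)\le18\rho$. ∎
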